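# Tight Backlog Bounds for Node-based Scheduling in Bipartite Networks with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node-based Service-Balanced (NSB) algorithm of Sang, Gupta, and Ji has optimal throughput and optimal evacuation time in bipartite graphs. In their simulations it also has lower delay than Maximum Weighted Matching (MWM). We show that this optimality does not extend to delay, even up to a constant factor. We assume single-hop traffic, one-hop interference, and independent Poisson arrivals that load each node to at most $1-\varepsilon$. For all $n\ge2$ and $0<\varepsilon\le1/2$, we construct a bipartite network with $n$ nodes in which NSB has mean backlog $\Omega(n\min\{n,1/\varepsilon\}/\varepsilon)$ under every tie-breaking rule, while MWM has mean backlog $O(n/\varepsilon)$. The lower bound persists if node weights are any common strictly increasing function of the workload, with bonuses for nodes that missed service within a fixed number of previous slots. A matching upper bound shows that no bipartite network is worse for NSB by more than a constant factor. For the lower-complexity variant LC-NSB, with $n$ large and $\varepsilon$ small, the worst case over bipartite networks and tie-breaking rules is $\Theta(n^2\log n/\varepsilon)$.

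## 1 Introduction

A link scheduler for a wireless network with one-hop interference selects a matching in every time-slot. Link-based algorithms such as MWM [5] weigh each link by its queue length. Node-based algorithms weigh each node by its workload, the total number of packets on its links.

Sang, Gupta, and Ji [1] proved that their node-based algorithms NSB and LC-NSB have an efficiency ratio of at least $2/3$ and an evacuation time within a factor of $3/2$ of the minimum. In bipartite graphs both algorithms are optimal in both respects, whereas MWM can take almost twice the minimum evacuation time.

One motivation for studying evacuation time in [1] is its connection with delay. At high load, the simulations there show NSB with 10–30% less delay than link-based algorithms such as MWM. This raises the question of whether the bipartite optimality theorem can be strengthened to give a delay within a constant factor of the optimum.

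The closest earlier work concerns Maximum Vertex-weighted Matching (MVM), whose node weights are the workloads themselves. In bipartite graphs it is throughput-optimal [2] and evacuation-time-optimal [3]. Gupta, Sanghavi, and Shroff [3] also found its simulated delay to be below that of MWM. Its throughput in general graphs is studied in [4].

Analytical results on backlog mostly concern other policies, in $n\times n$ switches at load $1-\varepsilon$. Under uniform traffic every policy has backlog $\Omega(n/\varepsilon)$ [6], and this order is attained in heavy traffic [8], [9]. Batching gives $O(n\log n/\varepsilon^2)$ [7]; see [10], [11] for later progress. We know of no earlier lower bound for MVM or NSB in bipartite graphs that exceeds the universal order $n/\varepsilon$.

We answer the question in the negative and determine the worst-case order of the backlog. All our results assume a bipartite graph and independent Poisson arrivals. Write $\sigma=\min\{n,1/\varepsilon\}$.

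First, and mainly, we construct networks in which the backlog of NSB is $\Omega(\sigma)$ times that of MWM (Theorem 1). By Little's law the same ratio applies to mean delay. In heavy traffic the loss is therefore linear in the network size. It cannot be removed by better tie-breaking, by another strictly increasing weight function, or by other service-balancing bonuses with bounded memory.

Second, we show that the construction is tight for NSB and MVM: their backlog is always $O(n\sigma/\varepsilon)$ (Theorem 2).

Third, we separate the two algorithms of [1]. For large $n$ and small $\varepsilon$, the backlog of LC-NSB under worst-case tie-breaking is $\Theta(n^2\log n/\varepsilon)$ (Theorem 3). Its backlog per node can thus grow without bound at a fixed load, which cannot happen under NSB.

| Algorithm | Worst-case mean backlog | Lower bound holds for |
|---|---|---|
| MVM, NSB | $\Theta(n\sigma/\varepsilon)$ | every tie-breaking rule |
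| Class $\mathcal S_h$, $h$ fixed (Definition 1) | $\Omega(n\sigma/\varepsilon)$ | every tie-breaking rule |
| LC-NSB ($n$ large, $\varepsilon$ small) | $\Theta(n^2\log n/\varepsilon)$ | a specific tie-breaking rule |

*Table 1. Bipartite networks with Poisson arrivals. MWM has backlog $O(n/\varepsilon)$ on all the networks used for the lower bounds.*

Section 2 gives the model. Sections 3 and 4 treat NSB and LC-NSB, respectively, and Section 5 concludes. The two longer proofs are in Section 6.

## 2 System Model

The network is a bipartite graph $G=(V,E)$ with $n\ge2$ nodes and unit link capacities. It is initially empty. At the start of slot $t=0,1,\dots$, link $l$ receives $A_l(t)$ packets. These variables are Poisson with mean $\lambda_l$ and are independent across links and slots. The *load* of node $v$ is $\lambda_v=\sum_{l\ni v}\lambda_l$. Throughout, $0<\varepsilon\le1/2$ and $\lambda_v\le1-\varepsilon$ for all $v$.

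Let $Q_l(t)$ be the queue length after the arrivals of slot $t$. The scheduler selects a *feasible* matching, that is, a matching of nonempty links, with indicator vector $S(t)$. It may use the past, the present state, and private randomness. Then
$$Q(t+1)=Q(t)-S(t)+A(t+1).$$

The workload of node $v$ is $W_v=\sum_{l\ni v}Q_l$, and $\Delta=\max_vW_v$. Let $I_v(t)=1$ if $v$ is unmatched in slot $t$, and $I_v(t)=0$ otherwise. With $A_v=\sum_{l\ni v}A_l$, we have
$$W_v(t+1)=W_v(t)+\xi_v,\qquad \xi_v=A_v(t+1)-1+I_v(t).\tag{1}$$

The *drift* of a process is its expected change from slot $t$ to slot $t+1$, given everything up to and including $S(t)$. We often use the fact that $\mathbb E(A-b)^2\le2$ when $A$ is Poisson with mean at most 1 and $b\in\{0,1\}$.

With $|Q|=\sum_lQ_l$, our metric is the *mean backlog*
$$B=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|.$$
MWM selects a feasible matching that maximizes $Q(t)\cdot S(t)$. We write $s^+=\max\{s,0\}$, and logarithms are natural.

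## 3 Node-based Service-Balanced Scheduling

### 3.1 Algorithms

Each algorithm below selects a feasible matching that maximizes the total weight of the matched nodes. As in [1], node $v$ is *heavy* if $W_v\ge(1-1/n)\Delta$.

- MVM gives node $v$ the weight $W_v$.
- NSB doubles this weight for heavy nodes that recently missed service, looking back one or two slots.
- LC-NSB gives heavy nodes weights between 2 and 5, and all other nodes weight 1.

The remaining details of these rules play no role in bipartite graphs.

**Lemma 1.** *In a bipartite graph, every NSB schedule is an MVM schedule. The possible LC-NSB schedules are exactly the feasible matchings of maximum size that cover all heavy nodes, provided $\Delta>0$.*

*Proof.* Assume $\Delta>0$. Some feasible matching covers all heavy nodes [1, Lemma 4]. These are the nodes of largest workload, so an MVM schedule $M^*$ covers them as well [1, Lemma 1]. Also, $M^*$ has maximum size, because an augmenting path would increase its weight.

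An NSB weight is $W_v$ plus a nonnegative bonus that vanishes outside the heavy nodes. The matching $M^*$ maximizes both parts of the total weight simultaneously. Every NSB schedule must therefore do the same. For LC-NSB, the weight is 1 plus a bonus that is positive exactly on the heavy nodes, and the same argument applies. ∎

Our lower bound holds for the following larger family.

**Definition 1.** Let $h\ge0$ be an integer. A scheduler belongs to $\mathcal S_h$ if there is a strictly increasing function $f:\{0,1,\dots\}\to[0,\infty)$ such that, in every slot $t$, it selects a feasible matching of maximum weight for node weights $\omega(v)=f_{v,t}(W_v(t))$, where:

1. $f_{v,t}$ is nondecreasing, satisfies $f_{v,t}\ge f$, and is chosen before the arrivals of slot $t$;
2. $f_{v,t}=f$ if $v$ was matched in each of the previous $h$ slots.

Ties may be broken in any way, including by link queue lengths. Nodes count as unmatched in slots before slot 0.

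By Lemma 1, MVM and NSB belong to $\mathcal S_0$ in bipartite graphs.

### 3.2 Delay Performance

**Theorem 1.** *For every $h\ge0$ there is a constant $c_h>0$ with the following property. For all $n\ge2$ and $0<\varepsilon\le1/2$, there is a bipartite network with $n$ nodes, Poisson arrivals, and node loads at most $1-\varepsilon$, in which every scheduler in $\mathcal S_h$ has*
$$B\ge c_h\,\frac{n\min\{n,1/\varepsilon\}}{\varepsilon},$$
*while MWM has $B\le 3n/(2\varepsilon)$.*

The building block is a network $G_{K,\varepsilon}$, with $K$ even. It has two *centers* $x,y$, joined by $K$ internally disjoint paths called *branches*:
$$x\ \overset{b_j}{\text{------}}\ u_j\ \overset{a_j}{\text{------}}\ v_j\ \overset{c_j}{\text{------}}\ y,\qquad j=1,\dots,K.$$
Put $\mu=3/(2K)$ and $\nu=1/(4K)$. The arrival rates are as follows.

| | $b_j$ | $a_j$ | $c_j$ | Bottleneck $p_j$ |
|---|---|---|---|---|
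| $j\le K/2$ | $\mu$ | $1-\varepsilon-\mu$ | $\nu$ | $u_j$ |
| $j>K/2$ | $\nu$ | $1-\varepsilon-\mu$ | $\mu$ | $v_j$ |

The graph is bipartite. Each center has load $7/8$ and each bottleneck has load $1-\varepsilon$. The other inner node of a branch has load $1-\varepsilon-\mu+\nu$.

**Proposition 1.** *Let $\delta=10^{-5}/(1+h)$, and let $K$ be even with $\delta^{-2}\le K\le\delta^5/\varepsilon$. If $d$ components of a network are copies of $G_{K,\varepsilon}$, then every scheduler in $\mathcal S_h$ has $B\ge d\,\delta^5K^2/\varepsilon$.*

We prove the proposition in Section 6.2 and now derive the theorem from it.

*Proof of Theorem 1.* Suppose first that $\sigma\ge4\delta^{-7}$. Let $K$ be the largest even integer not exceeding $\delta^5\sigma$, so that $K\ge\delta^5\sigma/2\ge\delta^{-2}$. Take $\lfloor n/(2K+2)\rfloor\ge n/(8K)$ copies of $G_{K,\varepsilon}$ and leave the remaining nodes isolated. Proposition 1 gives $B\ge\delta^{10}n\sigma/(16\varepsilon)$.

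If $\sigma<4\delta^{-7}$, take $\lfloor n/2\rfloor\ge n/3$ disjoint links of rate $1-\varepsilon$. Each has mean queue length $(1-\varepsilon^2)/(2\varepsilon)\ge3/(8\varepsilon)$, by the M/D/1 formula. Hence $B\ge n/(8\varepsilon)$. In both cases we may take $c_h=\delta^{10}/16$.

Now consider MWM. In either network, adding $\varepsilon/2$ to every link rate keeps all node loads at most 1. Since the graph is bipartite, the enlarged rate vector is a convex combination of matchings. Therefore $Q\cdot S\ge Q\cdot\lambda+\varepsilon|Q|/2$. The drift of $\sum_lQ_l^2$ is at most
$$2Q\cdot(\lambda-S)+\sum_l(2\lambda_l+S_l)\le-\varepsilon|Q|+3n/2.$$
Summing over time gives $B\le3n/(2\varepsilon)$. ∎

*Remark:* Here is the intuition behind Proposition 1. Bottlenecks are rarely unmatched, so random arrivals spread their workloads over a range of order $1/\varepsilon$. A center, however, prefers to interrupt a branch whose displaced node is light, and this pushes the middle queues toward a common level. The differences between the bottleneck workloads must then be stored on the outer links. These links meet at the centers, whose workloads reach order $K/\varepsilon$. Finally, a center keeps interrupting branches that are lighter than itself, so the middle queues are also driven to order $K/\varepsilon$. In this way the fluctuations of all $K$ branches add up, and the sum is reproduced in each branch.

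### 3.3 Tightness in Bipartite Graphs

**Theorem 2.** *In every bipartite network with Poisson arrivals and node loads at most $1-\varepsilon$, MVM and NSB satisfy, under every tie-breaking rule,*
$$B\le\min\left\{\frac{n(n+1)}{2\varepsilon},\ \frac{11n}{\varepsilon^2}\right\}.$$

We need a quantitative bipartite version of [1, Lemma 4]. Its proof combines the same kind of degree count with the alternating-path description of MVM in [3].

**Lemma 2.** *For every MVM schedule in a bipartite graph and every $s>0$,*
$$s\cdot\bigl|\{v:I_v=1,\ W_v\ge s\}\bigr|\le\sum_v(W_v-s)^+.$$

*Proof.* Work in the graph of nonempty links, with sides $V_1,V_2$. Let $X$ be the set of unmatched nodes of $V_1$ with workload at least $s$. Let $D\supseteq X$ be the set of nodes of $V_1$ reachable from $X$ by alternating paths.

Every node of $D$ has workload at least $s$, since otherwise switching along such a path would increase the weight. There is no augmenting path, so every neighbor of $D$ is matched into $D\setminus X$. Hence the neighborhood $N(D)$ has at most $|D|-|X|$ nodes, and
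$$s|D|\le\sum_{v\in D}W_v\le\sum_{v\in N(D)}W_v\le s(|D|-|X|)+\sum_{v\in V_2}(W_v-s)^+.$$
Add the corresponding inequality with the sides exchanged. ∎

*Proof of Theorem 2.* By Lemma 1 it suffices to consider MVM. For the first bound, let
$$F=\min_{\theta\in\mathbb R}\Bigl\{\theta^2+\sum_v\bigl((W_v-\theta)^+\bigr)^2\Bigr\}.$$
The minimizer satisfies $\theta=\sum_v(W_v-\theta)^+$. An unmatched node with workload $s>\theta$ would give $s\le\sum_v(W_v-s)^+\le\theta$ by Lemma 2. So every node with $W_v>\theta$ is matched.

We bound the next value of $F$ by keeping $\theta$ fixed and using
$$\bigl((s+\xi)^+\bigr)^2\le(s^+)^2+2s^+\xi+\xi^2.\tag{2}$$
By (1), the drift of $F$ is at most $-2\varepsilon\theta+2n$. The long-run average of $\mathbb E\theta$ is therefore at most $n/\varepsilon$. Since $2|Q|=\sum_vW_v\le(n+1)\theta$, the first bound follows.

For the second bound, put $\kappa=\varepsilon/2$, $s_0=16/\varepsilon^2$, and $\Phi=\sum_ve^{\kappa W_v}$. Lemma 2 gives
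$$\sum_vI_ve^{\kappa W_v}\le ne^{\kappa s_0}+\frac1{s_0}\int_{s_0}^\infty\kappa e^{\kappa s}\sum_v(W_v-s)^+\,ds\le ne^{\kappa s_0}+\frac{\Phi}{\kappa s_0}.$$
Moreover, $e^{\kappa I_v}\le1+2\kappa I_v$ and
$$\mathbb Ee^{\kappa(A_v-1)}\le e^{(1-\varepsilon)(\kappa+\kappa^2)-\kappa}\le e^{-\varepsilon^2/4}.$$
Together these imply
$$\mathbb E\Phi(t+1)\le e^{-\varepsilon^2/8}\,\mathbb E\Phi(t)+\varepsilon ne^{\kappa s_0},$$
so $\limsup_t\mathbb E\Phi(t)\le16ne^{\kappa s_0}/\varepsilon$. By Jensen's inequality,
$$\frac{2B}n\le s_0+\frac2\varepsilon\log\frac{16}\varepsilon\le\frac{22}{\varepsilon^2}.\qquad∎$$

## 4 The Lower-Complexity NSB Algorithm

LC-NSB does not distinguish among the nodes that are not heavy. This costs nothing in the guarantees of [1], but it changes the order of the worst-case backlog.

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for Poisson arrivals with node loads at most $1-\varepsilon$.*

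1. *In every bipartite network, LC-NSB has $B\le Cn^2\log n/\varepsilon$ under every tie-breaking rule.*
2. *If $n\ge800$ and $\varepsilon\le\varepsilon_0$, there are a forest with $n$ nodes, arrival rates, and a tie-breaking rule for which LC-NSB has $B\ge cn^2\log n/\varepsilon$.*

The proof is in Section 6.3.

*Remark:* In the example, most components must contain a heavy node most of the time, and all heavy workloads lie within $\Delta/n$ of the maximum. Random arrivals put the largest workload about $\log n/\varepsilon$ above a typical one. Thus $\Delta$ must be of order $n\log n/\varepsilon$.

## 5 Conclusion

For bipartite networks with Poisson arrivals, we determined the worst-case order of the mean backlog of NSB, and that of LC-NSB under worst-case tie-breaking for large $n$ and small $\varepsilon$. Although NSB is optimal there for throughput and evacuation time, its mean delay can be $\Omega(n)$ times that of MWM. The same is true of every scheduler in $\mathcal S_h$ for fixed $h$.

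The constants in our lower bounds are very small and have not been optimized. The results describe scaling and do not conflict with the simulations in [1]. Two questions remain open: whether NSB has an unbounded gap on graphs of bounded degree, and how well LC-NSB performs with the best tie-breaking rule.

## 6 Proofs

### 6.1 Time Averages

The lower bounds use the method of setting the mean drift of a test function to zero [9], [12]. Since schedules may depend on the entire history, we use time averages in place of a stationary distribution.

In proving a lower bound we may assume $B<\infty$. Then there are times $T_i\to\infty$ along which $\mathbb E|Q(T_i)|$ is bounded. Define
$$\langle X\rangle=\lim_{i\to\infty}\frac1{T_i}\sum_{t<T_i}\mathbb EX(t).$$
We average only finitely many processes, each bounded or dominated by $|Q|$. After passing to a subsequence, all these limits exist, and $\langle|Q|\rangle\le B$. The *frequency* of an event is the average of its indicator.

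By telescoping, the drift of any Lipschitz function of $Q$ has average zero. In particular,
$$\langle S_l\rangle=\lambda_l,\qquad\langle I_v\rangle=1-\lambda_v.\tag{3}$$

For $r>0$, define $\phi_r$ by $\phi_r(0)=0$ and $\phi_r'(s)=\min\{1,s^+/r\}$. This function is convex and 1-Lipschitz. It satisfies $0\le\phi_r(s)\le s^+$ and
$$\phi_r(s+\xi)\le\phi_r(s)+\phi_r'(s)\xi+\frac{\xi^2}{2r}.\tag{4}$$

### 6.2 Proof of Proposition 1

Fix one copy of $G_{K,\varepsilon}$. The schedule has maximum weight within this component. It is also maximal, because both ends of a nonempty link have positive weight.

Let $\alpha_j,\beta_j,\gamma_j$ be the queue lengths of $a_j,b_j,c_j$. Put $Y_j=\alpha_j+\beta_j+\gamma_j$ and $Y=\sum_jY_j$. Set
$$z=\delta^2/\varepsilon,\qquad \ell=\delta^2Kz.$$
The assumption $K\varepsilon\le\delta^5$ gives $z\ge K/\delta^3$ and $\ell\ge K^2/\delta$. Averages add over components, so it suffices to prove
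$$\langle Y\rangle>\delta K\ell=\delta^5K^2/\varepsilon.\tag{5}$$

In a given slot, call branch $i$:

- *plain* if both its inner nodes were matched in each of the previous $h$ slots, so that their weights are given by $f$;
- *long* if $\beta_i>z$ or $\gamma_i>z$;
- *exposed* if it is plain and some feasible matching of maximum weight contains links $b_j,c_{j'}$ with $j\ne j'$ and $Y_i<\min\{\alpha_j,\alpha_{j'}\}$.

Let $Z$ be the number of branches that are not plain. By (3),
$$\langle Z\rangle\le hK(2\varepsilon+\mu-\nu)\le2h.\tag{6}$$

Lemmas 3–5 will together force many branches to be long. Lemma 6 shows that few branches are long if (5) fails.

**Lemma 3.** *Let $N$ be the largest number of bottlenecks whose workloads lie in a common closed interval of length $4z$. Then $\langle N\rangle\le17\delta K$.*

*Proof.* Fix $i\ne j$. Put $r=4z$, $X=W_{p_i}-W_{p_j}$, and $g(s)=\phi_{4r}(s+2r)$. The increment of $X$ is $\zeta+I_{p_i}-I_{p_j}$, where $\zeta$ is the difference of two independent Poisson variables of mean $1-\varepsilon\in[1/2,1]$. Thus $\mathbb E\zeta=0$ and
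$$\mathbb P(|\zeta|=1)\ge2(1-\varepsilon)e^{-2(1-\varepsilon)}>1/4.$$

The quantity $g(X+\zeta)-g(X)-g'(X)\zeta$ is nonnegative. It equals $1/(8r)$ when $|X|\le r$ and $|\zeta|=1$. Since $g$ is 1-Lipschitz, the drift of $g(X)$ is at least
$$\frac{\mathbf 1\{|X|\le r\}}{32r}-I_{p_i}-I_{p_j}.$$
By (3), the event $|X|\le r$ has frequency at most $64\varepsilon r=256\delta^2$. Counting ordered pairs gives
$$\langle N\rangle^2\le\langle N^2\rangle\le K+256\delta^2K^2\le257\delta^2K^2.\qquad∎$$

**Lemma 4.** *The average number of exposed branches is at most $\delta K$.*

*Proof.* Fix a branch $i$. By symmetry assume $i>K/2$, so that $p_i=v_i$ and $b_i$ has rate $\nu$. Suppose that $i$ is exposed in slot $t$, as witnessed by a matching $M$ containing $b_j$ and $c_{j'}$. Then $i\notin\{j,j'\}$, the link $a_j$ is nonempty, and $v_j$ is unmatched in $M$. Furthermore,
$$\omega(v_j)\ge f(\alpha_j)>f(Y_i)\ge\omega(v_i).$$
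The matching
$$M'=(M\setminus\{b_j,a_i\})\cup\{a_j,b_i\}$$
covers $v_j$ and every node covered by $M$, except possibly $v_i$. Hence $\omega(M')>\omega(M)$. So $M'$ cannot be feasible, which means that $\beta_i=0$. The same exchange at $y$ shows that $\gamma_i=0$.

In particular, $A_{b_i}(t)=0$. Change this value to 1, keeping the past and all other arrivals fixed. The functions $f_{v,t}$ do not change. The weights of $x$ and $u_i$ increase by some total $w\ge0$, and all other weights stay the same.

Now $M'$ is feasible and has weight $\omega(M')+w$. Every feasible matching that avoids $b_i$ was feasible before, so its new weight is at most $\omega(M)+w$. Thus every optimal matching contains $b_i$. Since $c_i$ is empty, $v_i$ is unmatched however ties are broken.

Conditional on the past, this change of the arrival vector is injective and multiplies its probability by $\nu$. Therefore
$$\mathbb P(I_{v_i}(t)=1)\ge\nu\,\mathbb P(i\text{ is exposed in slot }t).$$
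By (3), branch $i$ is exposed with frequency at most $\varepsilon/\nu=4K\varepsilon\le\delta$. ∎

**Lemma 5.** *There is a process $\theta(t)$ such that:*

1. *in every slot, at least $K/16$ branches have $\alpha_i<\theta$;*
2. *with frequency at least $1/4$, the schedule contains links $b_j,c_{j'}$ with $j\ne j'$ and $\alpha_j,\alpha_{j'}>\theta-z$.*

*Proof.* Consider the Lipschitz function
$$\Psi(\alpha)=\min_{\theta\in\mathbb R}\Bigl\{\sum_j\phi_z(\theta-\alpha_j)-\frac{K\theta}{16}\Bigr\}.$$
Let $\theta$ be the least minimizer, and put $\pi_j=\phi_z'(\theta-\alpha_j)\in[0,1]$. Then $\sum_j\pi_j=K/16$. Since $\pi_j>0$ only if $\alpha_j<\theta$, the first assertion follows.

Keeping $\theta$ fixed for one step and using (4), we find that the drift of $\Psi$ is at most
$$-\sum_j\pi_j\bigl(1-\varepsilon-\mu-S_{a_j}\bigr)+K/z.$$
Its average is zero, so
$$\Bigl\langle\sum_j\pi_j(1-S_{a_j})\Bigr\rangle\le\frac{K(\mu+\varepsilon)}{16}+\frac Kz\le\frac14.$$
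We have $\pi_j=1$ whenever $\alpha_j\le\theta-z$. Hence the slots in which some such $a_j$ is not served have frequency at most $1/4$.

By (3), some $b_j$ with $j\le K/2$ is served with frequency $\mu K/2=3/4$. The same holds for the links $c_{j'}$ with $j'>K/2$. Both events occur together with frequency at least $1/2$, and in these slots neither $a_j$ nor $a_{j'}$ is served. Removing the slots described in the previous paragraph leaves frequency at least $1/4$. ∎

**Lemma 6.** *If $\langle Y\rangle\le\delta K\ell$, then the average number of long branches is at most $406(1+h)\delta K$.*

*Proof.* Let $L=|\{j:\beta_j>z\}|$. By symmetry it suffices to show $\langle L\rangle\le203(1+h)\delta K$.

Put $\tau=\lfloor K\ell\rfloor\ge K\ell/2$ and $D=\ell/\delta=\delta Kz$. Fix a starting slot $t$, and define
$$J=\{j:Y_j(t)\le\ell\},\qquad U(s)=\sum_{j\in J}\beta_j(s)\quad(t\le s\le t+\tau).$$
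Note that $K-|J|\le Y(t)/\ell$.

*Step 1: the branches in $J$ stay small.* Let $\mathcal E$ be the event that every branch satisfies both of the following during slots $t+1,\dots,t+\tau$:

- its two outer links receive at most $3\ell$ packets in total;
- for every $d$, the whole branch receives at most $d+2\ell$ packets in any $d$ consecutive slots.

The first count has mean and variance at most $7\ell/4$. By Chebyshev's inequality, the first condition fails with probability at most $2/\ell$.

The total rate of a branch is at most $1+\nu$, and $\nu\tau\le\ell/4$. So the second condition holds if all centered partial sums of its arrivals are at most $\ell/2$ in absolute value. By Kolmogorov's inequality, this fails with probability at most $8\tau/\ell^2\le8K/\ell$. A union bound gives $\mathbb P(\mathcal E^c)\le10K^2/\ell\le10\delta$.

Assume $\mathcal E$, and take $j\in J$ and $s\in[t,t+\tau]$. Let $s'$ be the last slot in $[t,s]$ with $\alpha_j(s')=0$, or $s'=t$ if there is none. Then $Y_j(s')\le4\ell$. By maximality, the branch sends a packet in every slot strictly between $s'$ and $s$. Thus
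$$Y_j(s)\le6\ell+1\le7\ell.\tag{7}$$

*Step 2: the center is usually matched when $U$ is large.* Suppose that $\mathcal E$ holds and $x$ is unmatched in slot $s$. If some plain branch $j\in J$ has $\beta_j>0$, then $a_j$ is scheduled, by maximality. Replacing it by $b_j$ cannot increase the weight, so
$$f(W_x)\le\omega(x)\le\omega(v_j)=f(W_{v_j}).$$
Hence $U\le W_x\le7\ell$ by (7). If there is no such branch, then $U\le7\ell Z$. In both cases $U\le7\ell(1+Z)$. Markov's inequality now gives
$$\mathbb P\bigl(I_x(s)=1,\ U(s)>D\bigr)\le17\delta+7\delta\,\mathbb EZ(s).\tag{8}$$

*Step 3: $U$ is rarely large.* Let $R(s)=\sum_{j\notin J}S_{b_j}(s)$. A packet served on these links was present in slot $t$ or arrived later. Therefore
$$\sum_{s=t}^{t+\tau-1}\mathbb ER(s)\le\Bigl(1+\frac{\mu\tau}\ell\Bigr)\mathbb EY(t)\le\frac52\,\mathbb EY(t).$$
The drift of $U$ is at most $-1/8+I_x+R$, and its increment has conditional second moment at most 2. By (4), the expected change of $\phi_D(U-D)$ in slot $s$ is at most
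$$-\tfrac18\mathbb P(U(s)\ge2D)+\mathbb P\bigl(I_x(s)=1,\ U(s)>D\bigr)+\mathbb ER(s)+1/D.$$
Sum over the window. Using (8), $1/D\le\delta$, and $\phi_D(U(t)-D)\le Y(t)$, we obtain
$$\frac18\sum_{s=t}^{t+\tau-1}\mathbb P(U(s)\ge2D)\le\frac72\,\mathbb EY(t)+\sum_{s=t}^{t+\tau-1}\bigl(18\delta+7\delta\,\mathbb EZ(s)\bigr).\tag{9}$$

Finally,
$$L(s)\le Y(t)/\ell+2D/z+K\,\mathbf 1\{U(s)\ge2D\}.$$
Take expectations, average over the window, apply (9), and then average over $t$. A fixed time shift does not affect the averages of the bounded processes $L$ and $Z$. By (6) and the hypothesis on $\langle Y\rangle$,
$$\langle L\rangle\le\delta K+2\delta K+8K(7\delta+18\delta+14h\delta)\le203(1+h)\delta K.\qquad∎$$

*Proof of Proposition 1.* Suppose that (5) fails. Consider a slot satisfying the second assertion of Lemma 5, and a branch $i$ with $\alpha_i<\theta$.

If $i$ is plain and not exposed, then $Y_i>\theta-z$. If in addition $i$ is not long, then $\alpha_i>\theta-3z$. Since $\alpha_i\le W_{p_i}\le\alpha_i+z$ for such a branch, we get
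$$W_{p_i}\in[\theta-3z,\ \theta+z].$$
At most $N$ branches have this property.

There are at least $K/16$ branches with $\alpha_i<\theta$. Thus, with frequency at least $1/4$,
$$K/16\le Z+\#\{\text{exposed branches}\}+\#\{\text{long branches}\}+N.$$
Take averages and apply (6) and Lemmas 3, 4, and 6. Since $2h\le\delta K$,
$$\frac K{64}\le2h+\delta K+406(1+h)\delta K+17\delta K\le425(1+h)\delta K<\frac K{200}.$$
This contradiction proves (5). ∎

### 6.3 Proof of Theorem 3

*Proof of the upper bound.* Put $\kappa=\varepsilon/10$, and define
$$\psi(s)=\frac{e^{\kappa s^+}-1-\kappa s^+}{\kappa n},\qquad F=\min_{\theta\in\mathbb R}\Bigl\{\theta+\sum_v\psi(W_v-\theta)\Bigr\}.$$
At the minimizer, $\sum_v\psi'(W_v-\theta)=1$. Hence $\Delta-\theta\le\log(n+1)/\kappa$, and the numbers $m_v=e^{\kappa(W_v-\theta)^+}/n$ sum to 2. Also, $\theta\le F\le\Delta$.

The increment of $F$ is at most
$$\eta=\sum_v\bigl[\psi(W_v+\xi_v-\theta)-\psi(W_v-\theta)\bigr].$$
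The expectations in the rest of this part are conditional on slot $t$. Since $|\xi_v|\le\max\{A_v,1\}$ and $2\kappa\le1/10$, the Poisson generating function gives $\mathbb E[\xi_v^2e^{2\kappa|\xi_v|}]\le4$. As $|\eta|\le\sum_vm_v|\xi_v|e^{\kappa|\xi_v|}$, it follows that $\mathbb E\eta^2\le16$.

Let $F_0=n\log(n+1)/\kappa$. If $F>F_0$, then $\Delta-\theta\le\Delta/n$. Every node with $W_v>\theta$ is then heavy, and is matched by Lemma 1. In this case Taylor's theorem gives
$$\mathbb E\eta\le-\varepsilon+\frac\kappa2\sum_vm_v\,\mathbb E\bigl[\xi_v^2e^{\kappa|\xi_v|}\bigr]\le-\varepsilon+4\kappa\le-\varepsilon/2.$$
By (2), the drift of $((F-F_0)^+)^2$ is at most $-\varepsilon(F-F_0)^++16$. The long-run mean of $\Delta$ is therefore at most $(n+1)\log(n+1)/\kappa+16/\varepsilon$. Since $|Q|\le n\Delta/2$, the bound follows. ∎

*Proof of the lower bound.* Take $k=\lfloor n/4\rfloor\ge200$ disjoint paths $x_iu_iv_iy_i$, and leave the remaining nodes isolated. Give the outer links rate $1/10$ and the middle links rate $9/10-\varepsilon$. Each inner node has load $1-\varepsilon$.

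Break ties as follows. If a path has exactly one nonempty outer link, and the inner node not on that link is not heavy, serve that outer link. This choice has maximum size within the path and covers its heavy nodes, so Lemma 1 permits it. Resolve all other ties arbitrarily.

Call a path *light* if neither inner node is heavy. We bound the frequency of this event using (3).

- If both outer links are nonempty, both are served. This has frequency at most $1/10$.
- If the path is light and exactly one outer link is nonempty, an inner node is unmatched. This has frequency at most $2\varepsilon$.
- If the path is light and both outer links are empty, one extra arrival on $x_iu_i$ would leave $v_i$ non-heavy and hence unmatched. As in Lemma 4, this case has frequency at most $10\varepsilon$.

So for small $\varepsilon$, the number $P$ of paths that are not light satisfies $\langle P\rangle\ge3k/4$.

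Now put $\kappa=100\varepsilon$, $\Gamma=\log\sum_ie^{\kappa W_{u_i}}$, $\pi_i=e^{\kappa W_{u_i}-\Gamma}$, and $\pi_*=\max_i\pi_i$. Let $m=e^{(1-\varepsilon)(e^\kappa-1)}$. By (1), the increment of $\Gamma$ is at least
$$-\kappa+\log m+\log(1+X),\qquad X=\frac1m\sum_i\pi_ie^{\kappa A_{u_i}(t+1)}-1.$$
Here $X\ge-2\kappa$. Conditional on slot $t$, we have $\mathbb EX=0$ and
$$\mathbb EX^2=\bigl(e^{(1-\varepsilon)(e^\kappa-1)^2}-1\bigr)\sum_i\pi_i^2\le\kappa^2\pi_*+O(\kappa^3),$$
where all implied constants are absolute. Since $\log(1+X)\ge X-X^2/(2(1-2\kappa)^2)$, the drift of $\Gamma$ is at least
$$-\kappa\varepsilon+\tfrac12\kappa^2(1-\pi_*)-O(\kappa^3).$$
The function $\Gamma$ is Lipschitz, so its drift has average zero. Hence $\langle1-\pi_*\rangle\le1/50+O(\varepsilon)\le1/20$ when $\varepsilon_0$ is small enough. Thus $\pi_*<1/2$ with frequency at most $1/10$.

Let $\Delta_0=n\log k/(2\kappa)$. If $\pi_*\ge1/2$ and $\Delta\le\Delta_0$, then every heavy $u_i$ has
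$$\pi_i\ge\pi_*e^{-\kappa\Delta/n}\ge\frac1{2\sqrt k}.$$
At most $2\sqrt k$ of the nodes $u_i$ are then heavy. The same argument applies to the nodes $v_i$. Consequently,
$$\langle P\,\mathbf 1\{\Delta\le\Delta_0\}\rangle\le k/5+4\sqrt k\le k/2,$$
and so $\langle P\,\mathbf 1\{\Delta>\Delta_0\}\rangle\ge k/4$. When $\Delta>\Delta_0$, every path that is not light holds at least $\Delta_0/2$ packets. Therefore $B\ge k\Delta_0/8\ge cn^2\log n/\varepsilon$. ∎
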